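\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\Id}{\mathrm{I}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\tnorm}[1]{\lVert #1\rVert_{\mathbb{T}}}

\newtheorem{assum}{A\hspace{-4pt}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{Gaussian Approximation in Total Variation for Online Linear Regression\\ and Linear Stochastic Approximation with Discrete Data}
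\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the last iterate of constant stepsize SGD for online linear regression, and of linear stochastic approximation in general, with no smoothness assumption on the data. In particular, the data may take finitely many values. Suppose that $d\ge2$, that the random matrices generate the full matrix algebra, and that the responses carry non-degenerate noise. We prove that for \emph{every} sufficiently small stepsize $\alpha$ the stationary law has a density with at least $c/\alpha$ derivatives, and that after rescaling it lies within $C\sqrt{\alpha}$ of its Gaussian limit in total variation. The rate is optimal. With a Gaussian initialization the bound also holds for the $n$-th iterate, up to an exponentially decaying transient. There is no exceptional set of stepsizes and no arithmetic condition on the data. For $d=1$ the same statement would settle the problem of Erd\H{o}s on Bernoulli convolutions with parameter close to one. Our proof shows that for $d\ge2$ the non-commutativity of the updates removes this obstruction.
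\end{abstract}

\section{Introduction}
A normal approximation turns the output of a stochastic algorithm into a statistical statement, and the metric in which it holds decides which statements are justified. For stochastic gradient descent (SGD) with a constant stepsize and general data, the available bounds concern convex sets \cite{source} or Lipschitz test functions \cite{wang,seo}. They do not say whether the law of the iterate is Gaussian at fine scales, and there is a good reason for doubt. If the data take finitely many values, as with categorical features and binary labels, then least-squares SGD is an iterated function system and its stationary law is a self-affine measure. Such measures are often singular, and their fractal dimension has been proposed as a complexity measure for learning algorithms \cite{camuto}. We show that for small stepsizes and noisy responses the stationary law is smooth, and that the normal approximation holds on all Borel sets at the optimal rate.

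Formally, let $(\bA_k,\bb_k)_{k\ge1}$ be independent copies of a pair $(\bA,\bb)\in\R^{d\times d}\times\R^d$. The linear stochastic approximation (LSA) recursion is
\begin{equation}\label{eq:lsa}
\theta_k=\theta_{k-1}-\alpha(\bA_k\theta_{k-1}-\bb_k).
\end{equation}
Online linear regression with feature vector $X$ and response $Y$ is the case $\bA=XX^\top$, $\bb=XY$. Put $\Phi=\E[\bA]$, $\theta^\star=\Phi^{-1}\E[\bb]$, $\varepsilon=\bA\theta^\star-\bb$ and $\Sigma_\varepsilon=\E[\varepsilon\varepsilon^\top]$. The rescaled error $Z_k=(\theta_k-\theta^\star)/\sqrt\alpha$ satisfies
\begin{equation}\label{eq:Z}
Z_k=(\Id-\alpha\bA_k)Z_{k-1}-\sqrt\alpha\,\varepsilon_k .
\end{equation}
We write $Z_\infty$ for a vector with the stationary law of \eqref{eq:Z}, and $\Sigma$ for the solution of $\Phi\Sigma+\Sigma\Phi^\top=\Sigma_\varepsilon$. For linear regression, Sheshukova, Durmus, Khusainov and Samsonov \cite{source} proved that the convex distance between $Z_n$ and $\mathcal N(0,\Sigma)$ is $O(\sqrt\alpha)$ once $n$ is large. Our main result is the bound
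\begin{equation}\label{eq:main}
\TV\bigl(Z_\infty,\mathcal N(0,\Sigma)\bigr)=\sup_{B\text{ Borel}}\bigl|\PP(Z_\infty\in B)-\PP(\Sigma^{1/2}\eta\in B)\bigr|\le C\sqrt\alpha\qquad\text{for all }\alpha\in(0,\alpha_0],
\end{equation}
where $\eta\sim\mathcal N(0,\Id)$, together with its counterpart for finite $n$. In regression we need two conditions besides bounded features and a third moment: $\E[\operatorname{Var}(Y\mid X)XX^\top]\succ0$, and there is no line $\ell$ such that $X\in\ell\cup\ell^\perp$ almost surely.

The second condition says that no orthogonal change of coordinates splits off a scalar regression problem. To see why it appears, take $d=1$, $X=1$, and $Y=\pm1$ with equal probabilities. The stationary law of \eqref{eq:lsa} is then that of $\alpha\sum_{k\ge0}\pm(1-\alpha)^k$, a Bernoulli convolution. Whether it is absolutely continuous for all small $\alpha$ is a question that goes back to Erd\H{o}s \cite{erdos} and, to our knowledge, is still open. The same difficulty arises in any dimension if one linearizes \eqref{eq:Z} by replacing $\bA_k$ with $\Phi$, as is done in \cite{source}. We therefore keep the multiplicative noise $\bA_k-\Phi$. It is a remainder term in the usual analysis, and here it is the source of smoothness.

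\textbf{Notations.} We write $\norm{\cdot}$ for the Euclidean and operator norms, $\norm{\cdot}_2$ for the norm of $L^2(\R^d)$, and $\tnorm{x}$ for the distance from $x\in\R$ to $\Z$. For subsets $B,L$ of a ring, $BL=\{bl:b\in B,\ l\in L\}$, and $B^k$ is the $k$-fold product. The constants $c,C,\alpha_0>0$ may change from line to line. Unless stated otherwise they depend only on the law of $(\bA,\bb)$, and ``small $\alpha$'' means $\alpha\in(0,\alpha_0]$.

\section{Literature review}
The convex distance bound of \cite{source} has explicit constants and rests on a Berry--Esseen inequality for nonlinear statistics, which was recently improved in \cite{cai}. Wang et al.\ \cite{wang} obtain the rate $\sqrt\alpha\log(1/\alpha)$ in the Wasserstein distance for stationary laws of constant stepsize algorithms. Seo \cite{seo} obtains the sharp Wasserstein rate $\sqrt\alpha$ for SGD with additive Markovian noise. Linear functionals in growing dimension are treated in \cite{agrawalla}, and averaged iterates in \cite{butyrin}. None of these metrics distinguishes a smooth law from a singular one.

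Total variation bounds normally require a continuous component in the noise. For sums of i.i.d.\ vectors, some convolution power must have one \cite{prokhorov}. Minorization arguments for Markov chains are also unavailable in our setting: with finitely supported data, the chain started at a point has a finitely supported law at every time.

The closest results come from fractal geometry. Bernoulli convolutions are absolutely continuous for almost every parameter in $(1/2,1)$ \cite{solomyak}, while the results for individual parameters involve arithmetic conditions \cite{kk,kk2,openai}. Lindenstrauss and Varj\'u \cite{lv} prove that self-similar measures in $d\ge3$ are smooth for all contraction ratios near one, provided that the rotation parts have a spectral gap. This gap is known for dense subgroups with algebraic entries. Kittle and Kogler \cite{kk} prove absolute continuity of self-similar measures under a quantitative separation condition. The maps in \eqref{eq:lsa} are not similarities, their linear parts tend to the identity with $\alpha$, and their entries are arbitrary real numbers. For self-affine measures, Li and Sahlsten \cite{ls} prove power decay of the Fourier transform and raise the question of an analogue of \cite{lv}. Theorem~\ref{th:smooth} gives such an analogue for the family \eqref{eq:lsa}.

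Our proof borrows several ideas. Deducing smoothness from a spectral gap at high frequencies is the strategy of \cite{bourgain,lv}. The counting argument in Appendix~\ref{app:unc} is inspired by the use of valuations in the proofs of relative property (T) by Shalom \cite{shalom} and Kassabov \cite{kassabov}. Working with all absolute values of a field at once comes from Breuillard's height gap theorem \cite{breuillard}, and the use of an almost law \cite{thom} in that context is due to Chen, Hurtado and Lee \cite{chl}. Inserting elements in general position to prevent cancellation goes back to \cite{ams}. The last step uses the generator form of Stein's method \cite{barbour}. The main new ingredient is Proposition~\ref{prop:unc}.

\section{Accuracy of normal approximation in total variation}
Let $\bb'$ be a conditionally independent copy of $\bb$ given $\bA$, and set $\beta=\bb-\bb'$. We impose the following conditions.

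\begin{assum}\label{a:basic}
The pairs $(\bA_k,\bb_k)$ are i.i.d.\ and independent of $\theta_0$. The eigenvalues of $\Phi$ have positive real parts, $\norm{\bA}\le C_A$ almost surely, and $\E\norm{\bb}^3<\infty$.
\end{assum}

\begin{assum}\label{a:irr}
The space $\R^d$ is spanned by finitely many subspaces $V$, each of which has the following properties: $\dim V\ge2$; the matrices in the support of $\bA$ leave $V$ invariant, and their restrictions generate the algebra of all linear maps of $V$; and $\PP(\beta\in V\setminus\{0\})>0$.
\end{assum}

\begin{assum}\label{a:noise}
The matrix $\E[\operatorname{Cov}(\bb\mid\bA)]=\frac12\E[\beta\beta^\top]$ is positive definite.
\end{assum}

Under A\ref{a:basic} the stationary law exists and is unique for small $\alpha$; see Lemma~\ref{lem:stab}. The basic case of A\ref{a:irr} is $V=\R^d$: here $d\ge2$, the values of $\bA$ generate $\R^{d\times d}$, and $\bb$ is not a function of $\bA$. Condition A\ref{a:noise} implies $\Sigma_\varepsilon\succ0$.

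\begin{remark}\label{rem:reg}
Consider linear regression with bounded $X$ and $\E\norm{XY}^3<\infty$. Then A\ref{a:basic}--A\ref{a:noise} hold as soon as
\begin{equation}\label{eq:reg}
\E[\operatorname{Var}(Y\mid X)XX^\top]\succ0\quad\text{and}\quad\PP(X\in\ell\cup\ell^\perp)<1\ \text{ for every line }\ell\text{ through }0 .
\end{equation}
Indeed, the first condition gives $\Phi\succ0$ and A\ref{a:noise}. Since the matrices $XX^\top$ are symmetric, $\R^d$ is an orthogonal sum of minimal invariant subspaces $V$. Invariance means that $X\in V\cup V^\perp$ almost surely, so $\dim V\ge2$. The algebra generated on $V$ is irreducible, is closed under transposition, and contains some $xx^\top\ne0$. It thus contains $(Mx)(M'x)^\top$ for any two of its elements $M,M'$, and these products include all maps of rank one. Finally, $\beta$ is parallel to $X$, so A\ref{a:noise} forces $\PP(\beta\in V\setminus\{0\})>0$.

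If $\E[Y\mid X]=X^\top\theta^\star$, the first condition in \eqref{eq:reg} is exactly the assumption $\Sigma_\varepsilon\succ0$ of \cite{source}.
\end{remark}

\subsection{An uncertainty inequality at high frequencies}
Put $g=\Id-\alpha\bA^\top$. By \eqref{eq:Z}, the characteristic functions $\varphi_n(\xi)=\E[e^{\ii\xi^\top Z_n}]$ satisfy
\begin{equation}\label{eq:cf}
\varphi_{n+1}(\xi)=\E\bigl[e^{-\ii\sqrt\alpha\,\varepsilon^\top\xi}\,\varphi_n(g\xi)\bigr].
\end{equation}
This averaging can nearly preserve the $L^2$ norm only if $|\varphi_n|$ is nearly invariant under the matrices $g$ and is concentrated where $\sqrt\alpha\,\beta^\top\xi$ is close to $2\pi\Z$. The next result says that at high frequencies these two properties are incompatible.

\begin{proposition}\label{prop:unc}
Assume A\ref{a:basic} and A\ref{a:irr}. There is a constant $C_0$ such that, with $R_\alpha=\exp\{C_0\log^2(1/\alpha)\}$, for all small $\alpha$ and all real $G\in L^2(\R^d)$,
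\begin{equation}\label{eq:unc}
\int_{\norm{\xi}\ge R_\alpha}G(\xi)^2\,d\xi\le C_0\,\E\Bigl[\norm{G\circ g-G}_2^2+\int\sin^2\bigl(\sqrt\alpha\,\beta^\top\xi/2\bigr)G(\xi)^2\,d\xi\Bigr].
\end{equation}
\end{proposition}

The proof is given in Appendices~\ref{app:alg} and~\ref{app:unc}. It is essential that $C_0$ does not depend on $\alpha$: the drift in \eqref{eq:cf} needs about $1/\alpha$ steps to double a frequency, whereas \eqref{eq:unc} removes a fixed fraction of the high-frequency mass in $O(1)$ steps.

The idea of the proof is as follows. We construct an integer polynomial $s$ in the traces of products of the matrices $g^{\pm1}$, with $0<|s|\le1/2$. For a frequency $\xi$, let $\tau(\xi)$ be the first $k$ for which certain phases of $s^k\xi$ are not close to integers. It is finite for large $\xi$, because $s^k\xi\to0$. We then find a symmetric random product $\omega$, of length bounded independently of $\alpha$, such that $\tau(\omega\xi)<\tau(\xi)$ with probability at least $3/4$ whenever $0<\tau(\xi)<\infty$. Under a nearly invariant measure, a symmetric move increases $\tau$ about as often as it decreases it. Hence a fixed share of the mass must lie on $\{\tau=0\}$, where the phases oscillate.

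\subsection{Gaussian approximation for the last iterate}
We call the start \emph{randomized} if $\theta_0=\bar\theta_0+\sqrt\alpha\,\eta_0$, where $\eta_0\sim\mathcal N(0,\Id)$ is independent of $\bar\theta_0$. This covers $\theta_0\sim\mathcal N(\mu,\sigma^2\Id)$ with $\sigma^2\ge\alpha$. For such a start $|\varphi_0(\xi)|\le e^{-\norm{\xi}^2/2}$. Our first step is to show that frequencies above $R_\alpha$ contribute no more than those below it, uniformly in time.

\begin{proposition}\label{prop:high}
Assume A\ref{a:basic}, A\ref{a:irr}, and a randomized start. For small $\alpha$ and all $r\in[0,c/\alpha]$,
\[
\sup_{n\ge0}\int\norm{\xi}^{2r}|\varphi_n|^2\,d\xi\le C\int\norm{\xi}^{2r}e^{-\norm{\xi}^2}d\xi+C\sup_{n\ge0}\int_{\norm{\xi}\le R_\alpha}\norm{\xi}^{2r}|\varphi_n|^2\,d\xi .
\]
\end{proposition}

The remaining frequencies are handled by an elementary pointwise bound.

\begin{proposition}\label{prop:low}
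Assume A\ref{a:basic}, A\ref{a:noise}, and a randomized start. For small $\alpha$, all $n\ge0$ and all $\xi\in\R^d$,
\[
|\varphi_n(\xi)|\le\exp\bigl\{-c\min(\norm{\xi}^2,1/\alpha)\bigr\}.
\]
\end{proposition}

Both propositions are proved in Appendix~\ref{app:fourier}. We can now state the main results.

\begin{theorem}\label{th:smooth}
Assume A\ref{a:basic} and A\ref{a:irr}. For every $\alpha\in(0,\alpha_0]$, the stationary law of \eqref{eq:lsa} has a density of class $C^{\lceil c/\alpha\rceil}$.
\end{theorem}

\begin{proof}
Start from $Z_0\sim\mathcal N(0,\Id)$ and apply Proposition~\ref{prop:high} with $r=c/\alpha$. The right-hand side is finite because $|\varphi_n|\le1$. By Lemma~\ref{lem:stab}, $\varphi_n\to\varphi_\infty$ pointwise, so Fatou's lemma gives $\int\norm{\xi}^{2r}|\varphi_\infty|^2d\xi<\infty$. By Fourier inversion, $Z_\infty$ has a density with continuous derivatives of all orders below $r-d/2$.
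\end{proof}

\begin{theorem}\label{th:tv}
Assume A\ref{a:basic}, A\ref{a:irr} and A\ref{a:noise}. There are $\alpha_0,c,C>0$ such that the following holds for every $\alpha\in(0,\alpha_0]$ and $n\ge0$, with
\[
\delta_n=C\sqrt\alpha+Ce^{-c\alpha n}\Bigl(1+\frac{\E\norm{\theta_0-\theta^\star}}{\sqrt\alpha}\Bigr).
\]
\begin{enumerate}
\item[(a)] The stationary law satisfies $\TV(Z_\infty,\mathcal N(0,\Sigma))\le C\sqrt\alpha$.
\item[(b)] For a randomized start, $\TV(Z_n,\mathcal N(0,\Sigma))\le\delta_n$.
\item[(c)] For an arbitrary start, $Z_n$ can be coupled with $\eta\sim\mathcal N(0,\Id)$ so that
\[
\PP\bigl(\norm{Z_n-\Sigma^{1/2}\eta}>e^{-c\alpha n}\bigr)\le\delta_n .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: uniform smoothness.} Let $k=2d+8$ and $r=k+d$. By Proposition~\ref{prop:low}, the last integral in Proposition~\ref{prop:high} is at most $C+CR_\alpha^{2r+d}e^{-c/\alpha}\le C$. The Cauchy--Schwarz inequality and Fatou's lemma give, for any randomized start,
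\begin{equation}\label{eq:unif}
\int(1+\norm{\xi})^{k}|\varphi_n(\xi)|\,d\xi\le C,\qquad 0\le n\le\infty .
\end{equation}
Thus the density $p$ of $Z_\infty$ and its derivatives up to order $k$ are bounded uniformly in $\alpha$.

For $x\in\Z^d$ let $m_x$ be the integral of $p$ over $x+[0,1]^d$, and let $w_x=1+\norm{x}$. Put $\vartheta=2/k=1/(d+4)$. On a unit cube we have the interpolation inequality $\norm{p}_{W^{2,1}}\le C\norm{p}_{L^1}^{1-\vartheta}\norm{p}_{W^{k,1}}^{\vartheta}$. Combining it with H\"older's inequality and the bound $\E\norm{Z_\infty}^3\le C$ of Lemma~\ref{lem:stab}, we get
\begin{equation}\label{eq:weighted}
\sum_{j=0}^2\int(1+\norm{z})^2\norm{\nabla^jp(z)}\,dz\le C\sum_xw_x^2m_x^{1-\vartheta}\le C\Bigl(\sum_xw_x^3m_x\Bigr)^{1-\vartheta}\Bigl(\sum_xw_x^{-d-1}\Bigr)^{\vartheta}\le C .
\end{equation}

\emph{Step 2: proof of (a).} Let $\mathcal Lf(z)=-(\Phi z)^\top\nabla f(z)+\frac12\tr(\Sigma_\varepsilon\nabla^2f(z))$. For a bounded smooth $f$ with bounded derivatives, set
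\[
\Psi(M,y)=\int f\bigl((\Id-M)z-y\bigr)p(z)\,dz,\qquad\norm{M}\le1/2,\quad y\in\R^d .
\]
Integrate by parts in $z$, once in $\partial_M^2\Psi$ and $\partial_M\partial_y\Psi$, and twice in $\partial_y^3\Psi$. By \eqref{eq:weighted}, all three are bounded by $C\norm{\nabla f}_\infty$. Hence
\[
\Psi(M,y)=\Psi+\partial_M\Psi[M]+\partial_y\Psi[y]+\tfrac12\partial_y^2\Psi[y,y]+\norm{\nabla f}_\infty\,O\bigl(\norm{M}^2+\norm{M}\norm{y}+\norm{y}^3\bigr),
\]
where $\Psi$ and its derivatives on the right are taken at $(0,0)$. Stationarity means that $\E\Psi(\alpha\bA,\sqrt\alpha\,\varepsilon)=\Psi(0,0)$. Since $\E\varepsilon=0$, dividing by $\alpha$ gives
\begin{equation}\label{eq:stein}
|\E\mathcal Lf(Z_\infty)|\le C\sqrt\alpha\,\norm{\nabla f}_\infty .
\end{equation}
Now let $\psi\in C_c^\infty(\R^d)$ with $|\psi|\le1$, and define
\[
f_t(z)=\E\psi(e^{-t\Phi}z+\Sigma_t^{1/2}\eta),\qquad\Sigma_t=\int_0^te^{-u\Phi}\Sigma_\varepsilon e^{-u\Phi^\top}du\succeq c\min(t,1)\,\Id .
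\]
Then $\partial_tf_t=\mathcal Lf_t$, and Gaussian integration by parts gives $\norm{\nabla f_t}_\infty\le Ce^{-ct}\min(t,1)^{-1/2}$. By \eqref{eq:stein},
\[
|\E\psi(\Sigma^{1/2}\eta)-\E\psi(Z_\infty)|\le\int_0^\infty|\E\mathcal Lf_t(Z_\infty)|\,dt\le C\sqrt\alpha .
\]
Taking the supremum over $\psi$ proves (a).

\emph{Step 3: proof of (b) and (c).} By Lemma~\ref{lem:stab}, $Z_n$ and $Z_\infty$ can be coupled so that
\[
w:=\E\norm{Z_n-Z_\infty}\le Ce^{-c\alpha n}(1+\E\norm{Z_0}).
\]
Markov's inequality and a maximal coupling in (a) give (c), with a smaller $c$. For (b) we may assume $w\le1$. Let $p_n$ be the density of $Z_n$. From $|\varphi_n(\xi)-\varphi_\infty(\xi)|\le w\norm{\xi}$ and \eqref{eq:unif},
\[
\delta:=\norm{p_n-p}_\infty\le C\inf_{\rho>0}(w\rho^{d+1}+\rho^{-1})\le Cw^{1/(d+2)} .
\]
Consequently,
\[
\TV(Z_n,Z_\infty)=\int(p-p_n)_+\le\int\min(p,\delta)\le C\inf_{\rho>0}(\delta\rho^d+\rho^{-1})\le C\delta^{1/(d+1)} .
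\]
Together with (a), this gives (b) after decreasing $c$.
\end{proof}

Combining Theorem~\ref{th:tv} with Remark~\ref{rem:reg}, we obtain the rate of \cite{source} on all Borel sets.

\begin{corollary}
Consider online linear regression with bounded $X$, $\E\norm{XY}^3<\infty$ and \eqref{eq:reg}. Then \eqref{eq:main} holds. Moreover, let $\theta_0\sim\mathcal N(\mu,\sigma^2\Id)$ with $\sigma>0$, and let $\alpha=K\log n/n$ with a large enough constant $K$. Then, as $n\to\infty$,
\[
\sup_{k\ge n}\TV\Bigl(\frac{\theta_k-\theta^\star}{\sqrt\alpha},\mathcal N(0,\Sigma)\Bigr)=O\Bigl(\sqrt{\frac{\log n}{n}}\Bigr).
\]
\end{corollary}

\paragraph{Discussion.} Total variation does not increase under measurable maps. Theorem~\ref{th:tv} therefore applies, with the same constant, to every statistic of the iterate, including non-convex confidence regions and discontinuous selection rules. Some randomization is needed in (b), since for a deterministic start and discrete data the distance equals one at every finite $n$. The initial noise shrinks geometrically, so it does not by itself give a bound that is uniform in $n$, and it plays no role in the statement of (a). Unlike the constants of \cite{source}, ours are not explicit, and we make no claim about their dependence on $d$.

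\section{An example with six data points}
The following example shows that the rate $\sqrt\alpha$ cannot be improved. Let $d=2$ and let $X$ be uniform on three unit vectors at mutual angles $2\pi/3$, one of which is $e_1$. Let $Y$ be independent of $X$ and take two values, with $\E Y=0$, $\E Y^2=1$ and $\E Y^3=\mu_3\ne0$. Then \eqref{eq:reg} holds, $\Phi=\Id/2$ and $\theta^\star=0$.

Set $\xi_0=e_1$, $\xi_k=(\Id-\alpha X_kX_k^\top)\xi_{k-1}$ and $a_k=\sqrt\alpha\,X_k^\top\xi_{k-1}$. Then $e_1^\top Z_\infty$ has the law of $\sum_ka_kY_k$. We have $|a_k|\le\sqrt\alpha$ and $\norm{\xi_{k-1}}^2-\norm{\xi_k}^2=(2-\alpha)a_k^2$, so $\sum_ka_k^2=1/(2-\alpha)$. Expanding the logarithm of the characteristic function conditionally on the features, we obtain
\[
\E\sin(e_1^\top Z_\infty)=-\frac{\mu_3e^{-1/4}}{6}\,\E\sum_ka_k^3+O(\alpha).
\]
Moreover, $\E\xi_k=(1-\alpha/2)^ke_1$ and $\E\norm{\xi_k}^2=(1-\alpha+\alpha^2/2)^k$, so $\sum_k\E\norm{\xi_k-\E\xi_k}^2=O(1)$. The cubic form $\xi\mapsto\E(X^\top\xi)^3$ equals $1/4$ at $e_1$. Expanding it around $\E\xi_k$ gives $\E\sum_ka_k^3=\sqrt\alpha/6+O(\alpha^{3/2})$. The sine has mean zero under a centered Gaussian law. Hence, for all small $\alpha$,
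\[
c\sqrt\alpha\le\TV(Z_\infty,\mathcal N(0,\Sigma))\le C\sqrt\alpha .
\]

\section{Conclusion}
We have shown that non-commuting updates make the stationary law of constant stepsize LSA smooth for every small stepsize, even for discrete data. As a consequence, the normal approximation holds in total variation at the optimal rate $\sqrt\alpha$. Two natural cases are not covered. The first is that of scalar blocks, which contains the problem of Bernoulli convolutions. The second is that of responses determined by the features, as when sampling with replacement from a generic finite dataset. There $\beta=0$, and Proposition~\ref{prop:unc} does not apply. Explicit constants, Markovian data and nonlinear recursions are further directions.

\appendix

\section{Stability of LSA}
The following facts are standard, and we include a short proof.

\begin{lemma}\label{lem:stab}
Assume A\ref{a:basic} and let $\alpha$ be small. Two solutions of \eqref{eq:Z} driven by the same data satisfy $\E\norm{Z_n-Z_n'}\le Ce^{-c\alpha n}\E\norm{Z_0-Z_0'}$. From any start, $Z_n$ converges in law to the unique stationary law, and $\E\norm{Z_\infty}^3\le C$.
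\end{lemma}

\begin{proof}
Let $Q\succ0$ solve $\Phi^\top Q+Q\Phi=\Id$, and put $\norm{z}_Q^2=z^\top Qz$. Then
\[
\E\norm{(\Id-\alpha\bA)z}_Q^2\le\norm{z}_Q^2-\alpha\norm{z}^2+C\alpha^2\norm{z}^2\le(1-c\alpha)\norm{z}_Q^2 .
\]
Iterating gives the first claim. It also shows that the series $-\sqrt\alpha\sum_{k\ge1}(\Id-\alpha\bA_1)\cdots(\Id-\alpha\bA_{k-1})\varepsilon_k$ converges in $L^2$. Its law is stationary and is the limit law of $Z_n$ from any start. The Hessian of $\norm{z}_Q^3$ is $O(\norm{z})$, so Taylor's formula gives
\[
\E\bigl[\norm{Z_1}_Q^3\mid Z_0=z\bigr]\le\norm{z}_Q^3-c\alpha\norm{z}^3+C\bigl(\alpha^2\norm{z}^3+\alpha\norm{z}+\alpha^{3/2}\bigr)\le(1-c\alpha)\norm{z}_Q^3+C\alpha .
\]
Iterate from $Z_0=0$ and apply Fatou's lemma.
\end{proof}

\section{Proofs of the bounds on characteristic functions}\label{app:fourier}
We assume throughout that $\alpha C_A\le1/2$.

\medskip\noindent\textbf{Proof of Proposition~\ref{prop:high}.}
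Let $W\ge1$ be an integer, to be chosen at the end, and suppose that $(r+1)\alpha\le1/W$. The constants below do not depend on $W$ or $r$. Uniformly in $\xi\ne0$, we have
\begin{equation}\label{eq:dist}
(\norm{g\xi}/\norm{\xi})^{\pm r}=1+O(1/W),\qquad(\det g)^{\pm1}=1+O(1/W).
\end{equation}
Put $I_n=\int\norm{\xi}^{2r}|\varphi_n|^2d\xi$ and $J=\sup_n\int_{\norm{\xi}\le R_\alpha}\norm{\xi}^{2r}|\varphi_n|^2d\xi$. The variance of the random variable in \eqref{eq:cf} is
\[
v_n(\xi)=\E\bigl|\varphi_n(g\xi)-e^{\ii\sqrt\alpha\,\varepsilon^\top\xi}\varphi_{n+1}(\xi)\bigr|^2=\E|\varphi_n(g\xi)|^2-|\varphi_{n+1}(\xi)|^2 .
\]
By a change of variables, $I_{n+1}+\int\norm{\xi}^{2r}v_n\,d\xi\le(1+C/W)I_n$. In particular, all $I_n$ are finite, and $I_{n'}\le CI_n$ for $n\le n'\le n+W$. Summing over a window that starts at some $N\ge0$, we get
\begin{equation}\label{eq:energy}
\sum_{n=N}^{N+W-1}\int\norm{\xi}^{2r}v_n\,d\xi\le CI_N .
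\end{equation}
Define
\[
F=\Bigl(\sum_{n=N+1}^{N+W}|\varphi_n|^2\Bigr)^{1/2},\qquad F_-=\Bigl(\sum_{n=N}^{N+W-1}|\varphi_n|^2\Bigr)^{1/2},\qquad G(\xi)=\norm{\xi}^rF(\xi).
\]
Then $cWI_{N+W}\le\norm{G}_2^2\le CWI_N$. We bound the two terms on the right of \eqref{eq:unc} for this $G$.

The reverse triangle inequality in $\CC^W$ gives $\E|F_-(g\xi)-F(\xi)|^2\le\sum_{n=N}^{N+W-1}v_n(\xi)$. Also, $|F-F_-|^2\le|\varphi_N|^2+|\varphi_{N+W}|^2$. By \eqref{eq:dist},
\[
|G(g\xi)-G(\xi)|\le C\norm{\xi}^r\bigl(|F(g\xi)-F_-(g\xi)|+|F_-(g\xi)-F(\xi)|\bigr)+\frac CW\,G(\xi).
\]
With \eqref{eq:energy}, these bounds give $\E\norm{G\circ g-G}_2^2\le CI_N$.

Next, let $\varepsilon'=\bA\theta^\star-\bb'$, so that $(g,\varepsilon')$ and $(g,\varepsilon)$ have the same law. By the triangle inequality,
\[
2\bigl|\sin(\sqrt\alpha\,\beta^\top\xi/2)\varphi_{n+1}(\xi)\bigr|\le\bigl|\varphi_n(g\xi)-e^{\ii\sqrt\alpha\,\varepsilon^\top\xi}\varphi_{n+1}(\xi)\bigr|+\bigl|\varphi_n(g\xi)-e^{\ii\sqrt\alpha\,\varepsilon'^\top\xi}\varphi_{n+1}(\xi)\bigr| .
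\]
Thus $\E[\sin^2(\sqrt\alpha\,\beta^\top\xi/2)]\,|\varphi_{n+1}(\xi)|^2\le v_n(\xi)$, and by \eqref{eq:energy} the second term is also at most $CI_N$.

Proposition~\ref{prop:unc} now yields $\norm{G}_2^2\le CI_N+WJ$, and therefore $I_{N+W}\le(C/W)I_N+CJ$. Fix $W\ge2C$. Iterating over $N=0,W,2W,\dots$, and using $I_{n'}\le CI_N$ within each window, we obtain $\sup_nI_n\le C(I_0+J)$. \qed

\medskip\noindent\textbf{Proof of Proposition~\ref{prop:low}.}
Let $\chi(\xi)=|\E[e^{-\ii\sqrt\alpha\,\varepsilon^\top\xi}\mid\bA]|$. Then $\chi(\xi)^2=\E[\cos(\sqrt\alpha\,\beta^\top\xi)\mid\bA]$. Choose $M$ such that $\E[\beta\beta^\top\mathbf 1\{\norm{\beta}\le M\}]\succ0$. For $\sqrt\alpha\norm{\xi}\le1/M$,
\[
\E\chi(\xi)\le\tfrac12\bigl(1+\E\chi(\xi)^2\bigr)=1-\E\sin^2(\sqrt\alpha\,\beta^\top\xi/2)\le e^{-c_1\alpha\norm{\xi}^2}
\]
with some $c_1>0$. Let $c_2=\min(1/2,c_1/(2C_A))$ and
\[
u(\xi)=\exp\bigl\{-c_2\min\bigl(\norm{\xi}^2,1/(4M^2\alpha)\bigr)\bigr\}.
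\]
Since $\norm{g\xi}^2\ge(1-2\alpha C_A)\norm{\xi}^2$, we always have $u(g\xi)\le e^{c_1\alpha\norm{\xi}^2}u(\xi)$. If $\sqrt\alpha\norm{\xi}>1/M$, then $u(g\xi)=u(\xi)$, because $\norm{g\xi}\ge\norm{\xi}/2$. Hence $\E[\chi(\xi)u(g\xi)]\le u(\xi)$ for all $\xi$. By \eqref{eq:cf}, $|\varphi_{n+1}(\xi)|\le\E[\chi(\xi)|\varphi_n(g\xi)|]$. As $|\varphi_0|\le u$, induction gives $|\varphi_n|\le u$. \qed

\section{Auxiliary algebraic results}\label{app:alg}
Besides basic facts on algebraic groups, we use four known results.
\begin{enumerate}
\item[(F1)] \cite[Corollary~1.2]{thom}. For all $D\ge1$ and $\epsilon>0$ there is a nontrivial element $w_0$ of the free group on two letters such that $\norm{w_0(u,u')-\Id}\le\epsilon$ for all unitary $D\times D$ matrices $u,u'$.
\item[(F2)] \cite{borel}. If $\mathbf S$ is a connected semisimple group over an algebraically closed field and $w_0$ is a nontrivial word in two letters, then the map $w_0:\mathbf S^2\to\mathbf S$ has Zariski dense image.
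\item[(F3)] Posner's theorem \cite[Theorem~13.6.5]{mr}. If a prime ring satisfies a polynomial identity, then inverting its nonzero central elements gives a finite-dimensional central simple algebra over the fraction field of its center.
\item[(F4)] \cite{stacks}. Let $\K$ be a finitely generated extension of the fraction field of a Noetherian local domain that is not a field. Then this domain is dominated by a discrete valuation ring with fraction field $\K$.
\end{enumerate}

Let $\K$ be a finitely generated field of characteristic zero. By a \emph{place} $v$ we mean either a non-archimedean absolute value on $\K$, or an absolute value $|x|_v=|\sigma(x)|$ given by an embedding $\sigma:\K\to\CC$. The first lemma converts inequalities at all places into linear identities.

\begin{lemma}\label{lem:cancel}
Let $a\in\K$, let $B\subset\K$ be finite with $1\in B$, and let $M\ge1$ be an integer. Suppose that $|a|_v\le\max_{b\in B}|b|_v$ at all non-archimedean places, and that $|a|_v\le(2M)^{-1}\max_{b\in B}|b|_v$ at all archimedean places. Then there is a finite set $L\subset\Z[a,B]$, with $1\in L$, such that each element of $aL$ has two representations
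\[
\sum_{y\in BL}n_yy=\sum_{y\in BL}q_yy,\qquad n_y\in\Z,\quad q_y\in\Q,\quad\sum_y|q_y|\le1/M .
\]
This property is preserved when $L$ is replaced by $LL'$, for any finite $L'\subset\K$.
\end{lemma}

\begin{proof}
Each representation is preserved by multiplication with $L'$. It therefore suffices to obtain them with two different sets $L_1,L_2$, and to take $L=L_1L_2$. We may assume $a\ne0$.

Put $x_b=b/a$. Suppose that the $x_b$ lie in a common maximal ideal of $\Z[x_b:b\in B]$. This ideal is nonzero, so (F4) gives a non-archimedean place with $|b|_v<|a|_v$ for all $b$, contrary to the assumption. Hence $1=f(x)$ for an integer polynomial $f$ with no constant term. Let $k=\deg f$ and $L_1=(B\cup\{a\})^{k-1}$. An element of $aL_1$ either has a factor from $B$, in which case it lies in $BL_1$, or it equals $a^k$. In the latter case, $a^k=a^kf(x)$ is a combination of elements of $BL_1$ with the coefficients of $f$.

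Now put $x_b=b/(Ma)$. Let $\mathcal I$ be the prime ideal of rational polynomials that vanish at $(x_b)_{b\in B}$, and let $\mathcal V\subset\CC^B$ be its zero set. Each rational polynomial outside $\mathcal I$ vanishes on a nowhere dense subset of $\mathcal V$. By Baire's theorem, the points at which none of these polynomials vanishes are dense in $\mathcal V$. Each such point defines an embedding of $\Q(x_b:b\in B)$ into $\CC$, which extends to $\K$. By the assumption and density, every point of $\mathcal V$ has a coordinate of modulus at least $2$.

Thus generators $f_1,\dots,f_l$ of $\mathcal I$ have no common zero in the closed unit polydisc. This polydisc is the maximal ideal space of the Banach algebra of power series with summable coefficients, whose norm we denote by $\norm{\cdot}_1$. Hence $\sum_iu_if_i=1$ for some $u_i$ in this algebra. Take real parts of the coefficients and approximate the $u_i$ by rational polynomials. This gives $\tilde f\in\mathcal I$ with $\norm{1-\tilde f}_1\le1/2$. The polynomial $f=1-\tilde f/\tilde f(0)$ has no constant term, and it satisfies $\norm{f}_1\le1$ and $f(x)=1$. Let $L_2=(B\cup\{Ma\})^{\deg f-1}$. As before, each element of $MaL_2$ is a rational combination of elements of $BL_2$ whose coefficients have absolute sum at most one.
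\end{proof}

\paragraph{The group generated by the updates.}
For the rest of this appendix, fix $m\ge2$ and real matrices $M_1,\dots,M_k$ that generate the algebra $\R^{m\times m}$. Constants may depend on these matrices. We treat the stepsize as an indeterminate $t$. Let $\K\subset\R(t)$ be the field generated by $t$ and the entries of the $M_j$, and put $g_j=\Id-tM_j$. Let $\Lambda\subset SL_m(\K)$ be the commutator subgroup of $\langle g_1,\dots,g_k\rangle$. Set $D=m^2$.

The eigenvalues of $g_j$ have the form $1-t\lambda$ with $\lambda\in\CC$. They generate a torsion-free group, since all of them equal $1$ at $t=0$. So the Zariski closure of each $\langle g_j\rangle$ is connected, and hence so is the closure of $\langle g_1,\dots,g_k\rangle$. The latter is absolutely irreducible, so it is reductive with scalar center. Its derived group $\mathbf S$ is the Zariski closure of $\Lambda$. It is connected and semisimple, and it spans the matrix algebra. We draw two consequences.

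First, $\Lambda$ is not contained in a finite union of proper linear subspaces. We can therefore choose inductively $\gamma_1,\dots,\gamma_{30D}\in\Lambda$ so that any $D$ of them form a basis of $\K^{m\times m}$.

Second, the trace is not constant on $\mathbf S$. Otherwise $\tr((\gamma-\Id)X)=0$ for all $\gamma,X\in\mathbf S$, which would force $\mathbf S=\{\Id\}$. Take $w_0$ from (F1) with $\epsilon=1/(2m)$. By (F2), there are $u,u'\in\Lambda$ such that $w=w_0(u,u')$ has $\tr w\ne m$.

In what follows $J$ ranges over the $D$-element subsets of $\{1,\dots,30D\}$. Define
\begin{equation}\label{eq:s}
\Delta=\prod_J\det\bigl(\tr(\gamma_i\gamma_j)\bigr)_{i,j\in J},\qquad s=\Delta\,(\tr w-m)^q,
\end{equation}
where the integer $q$ is chosen so that
\begin{equation}\label{eq:q}
(D!\,m^D)^{\binom{30D}{D}}2^{-q}<\frac1{4D^2}.
\end{equation}
Then $s$ is a nonzero rational function of $t$. It vanishes at $t=0$, where all elements of $\Lambda$ equal $\Id$.

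\paragraph{Trace coordinates.}
Let $\mathcal G$ consist of $\Id$, the $\gamma_j$, the matrices $u,u',w$, and their inverses. Put
\[
\Lambda_0=\langle\mathcal G\rangle,\qquad\mathcal T=\{\tr\gamma:\gamma\in\mathcal G^3\},\qquad\mathcal R=\Z[\mathcal T,1/\Delta],\qquad\mathcal M=\bigoplus_{j\le D}\mathcal R\gamma_j .
\]
For $j\le D$ write $z_j(X)=\tr(\gamma_jX)$. Let $(\gamma_b^J)_{b\in J}$ be the basis dual to $(\gamma_b)_{b\in J}$ under the trace form. The Gram determinants in \eqref{eq:s} are units of $\mathcal R$, so $X\in\mathcal M$ if and only if all $z_j(X)$ lie in $\mathcal R$. In particular $\mathcal G^2\subset\mathcal M$. It follows that $\mathcal M$ is a ring containing $\Lambda_0$ and all the $\gamma_b^J$, and that its elements have traces in $\mathcal R$.

Let $\pi(X)$ be the matrix of left multiplication by $X$ in the basis $\gamma_1,\dots,\gamma_D$. It has the same eigenvalues as $X$, its trace is $m\tr X$, and its entries are fixed $\mathcal R$-linear combinations of the $z_j(X)$.

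Finally, $\sum_{b\in J}\gamma_b^JX\gamma_b=(\tr X)\,\Id$. Indeed, the sum does not depend on the choice of dual bases, and the formula is immediate for matrix units. Consequently, for all matrices $X,Y$ and all $i,j\le D$,
\begin{equation}\label{eq:casimir}
z_i(X)\,z_j(Y)=\sum_{b\in J}\tr\bigl(\gamma_j\gamma_b^J\gamma_i\cdot X\gamma_bY\bigr).
\end{equation}

\paragraph{Expansion at the places where $s$ is large.}
Let $c_v=1$ at non-archimedean places and $c_v=1/(4D^2)$ at archimedean ones. Call $v$ \emph{active} if $|s|_v>c_v$. Set
\[
H_v=\max_{x\in\mathcal T}|x|_v,\qquad\norm{X}_v=\max_{j\le D}|z_j(X)|_v,
\]
and let $\rho_v(X)$ be the spectral radius of $X$ for an extension of $v$ to $\overline{\K}$. At archimedean places $H_v\ge m\ge2$, so numerical constants can be absorbed into powers of $H_v$. At active non-archimedean places $H_v>1$, because $s\in\Z[\mathcal T]$. Since $1/\Delta=(\tr w-m)^q/s$, for each $x\in\mathcal R$ there is a constant $C(x)$ such that
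\begin{equation}\label{eq:poly}
|x|_v\le H_v^{C(x)}\qquad\text{at all active places }v .
\end{equation}

\begin{lemma}\label{lem:expand}
For every $T>0$ there is a finitely supported random element $h$ of $\Lambda_0$ such that, at every active place $v$,
\[
\PP\bigl(\min(\norm{h}_v,\norm{h^{-1}}_v)\ge H_v^T\bigr)\ge9/10 .
\]
\end{lemma}

\begin{proof}
\emph{Step 1.} We claim that there are $h_1,\dots,h_r\in\Lambda_0$ and $c>0$ with $\max_i\rho_v(h_i)\ge H_v^c$ at all active places. If $v$ is non-archimedean, some element of $\mathcal G^3$ has $\rho_v\ge H_v$. If $v$ is archimedean and $H_v\ge m^2$, some element of $\mathcal G^3$ has $\rho_v\ge H_v/m\ge H_v^{1/2}$. It remains to find a finite set that contains, for each active archimedean place with $H_v<m^2$, an element with $\rho_v\ge2$.

Suppose that there is no such set. Then there is a sequence of active embeddings $\sigma_l$, each with $H_v<m^2$, such that $\limsup_l|\sigma_l(\tr\gamma)|\le2m$ for every $\gamma\in\Lambda_0$. By \eqref{eq:poly}, a subsequence converges on $\mathcal R$ to a ring homomorphism $\sigma:\mathcal R\to\CC$, and $|\sigma(s)|\ge1/(4D^2)$. Since $|\sigma(z_j(\gamma))|\le2m$ for all $\gamma\in\Lambda_0$, the group $\sigma(\pi(\Lambda_0))\subset GL_D(\CC)$ is bounded. It is therefore conjugate to a group of unitary matrices. Using $\tr\pi(\gamma)=m\tr\gamma$, we get $|\sigma(\tr\gamma)|\le m$ on $\Lambda_0$, and the choice of $w_0$ gives $|\sigma(\tr w-m)|\le1/2$. By \eqref{eq:q}, $|\sigma(s)|<1/(4D^2)$, a contradiction.

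\emph{Step 2.} Fix an active place and drop it from the notation. The constants below do not depend on it. From the properties of $\pi$ and \eqref{eq:poly},
\begin{equation}\label{eq:rho}
\norm{X}\ge H^{-C}\rho(X).
\end{equation}
In particular $\norm{X}\ge H^{-C}$ when $\det X=1$. Let $\gamma$ be uniform on $\{\gamma_1,\dots,\gamma_{30D}\}$, and let $\ell$ be a linear form on $\K^{m\times m}$. For each $J$, the matrices $\gamma_1,\dots,\gamma_D$ are fixed $\mathcal R$-linear combinations of $(\gamma_b)_{b\in J}$. So the inequality $|\ell(\gamma_b)|\ge H^{-C}\max_{j\le D}|\ell(\gamma_j)|$ fails for fewer than $D$ indices $b$. Moreover, \eqref{eq:casimir} gives $\max_{b\le D}\norm{X\gamma_bY}\ge H^{-C}\norm{X}\norm{Y}$. Take $\ell=z_i(X\,\cdot\,Y)$ for a suitable $i$, and then $\ell=\tr(X\,\cdot\,)$. We find that for all $X,Y$, each of the events
\begin{equation}\label{eq:sep}
\norm{X\gamma Y}\ge H^{-C}\norm{X}\norm{Y},\qquad|\tr(X\gamma)|\ge H^{-C}\norm{X}
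\end{equation}
has probability at least $29/30$.

\emph{Step 3.} Pad the list from Step 1 so that $h_1=h_r=\Id$. For an integer $K$ and independent copies $\gamma^{(i)}$ of $\gamma$, set
\[
h=h_1^K\gamma^{(1)}h_2^K\gamma^{(2)}\cdots h_r^K\gamma^{(r)} .
\]
Given the place, pick $i$ with $\rho(h_i)\ge H^c$. Then $1<i<r$, and we can write
\[
h=X\gamma^{(i-1)}h_i^K\gamma^{(i)}Y\gamma^{(r)},
\]
where $X,Y\in\Lambda_0$ are independent of the three displayed copies of $\gamma$. Condition on $X,Y$, and apply \eqref{eq:sep} to these three copies in turn. By \eqref{eq:rho}, with probability at least $9/10$ we have $|\tr h|\ge H^{cK-C}$, where $C$ does not depend on $K$. On this event $\rho(h)\ge H^{cK-C}$, with a larger $C$. Since $\det h=1$, we also have $\rho(h^{-1})\ge\rho(h)^{1/(m-1)}$. It remains to apply \eqref{eq:rho} and take $K$ large.
\end{proof}

\paragraph{Return to real stepsizes.}
We now substitute $t=\alpha$. Any finitely many nonzero elements of $\K$ are defined at all small $\alpha>0$, and their absolute values lie in $[\alpha^C,\alpha^{-C}]$. Polynomial identities between them remain valid. We keep the same symbols for their values. For a finite set $L\subset\mathcal R$ and a real matrix $U\in\R^{m\times m}$, put
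\[
\nu(U)=\max_{l\in L,\ j\le D}\tnorm{l\,z_j(U)} .
\]
A \emph{word} is an element of the free group on $k$ letters. It acts on $U$ by left multiplication, through the matrices $g_1,\dots,g_k$.

\begin{lemma}\label{lem:descent}
There are a finite set $L\subset\mathcal R$ with $1\in L$, a number $\epsilon_0\in(0,1/2)$, and a finitely supported random word $\omega$ with the same law as $\omega^{-1}$, such that for all small $\alpha$, all $\epsilon\in(0,\epsilon_0]$ and all $U\in\R^{m\times m}$,
\[
\nu(U)\le\epsilon\ \text{ and }\ \PP\bigl(\nu(\omega U)\le\epsilon\bigr)\ge1/4\qquad\Longrightarrow\qquad\nu(sU)\le\epsilon/2 .
\]
\end{lemma}

\begin{proof}
Let $\mathcal E\subset\mathcal R$ be the finite set consisting of $1$ and the coefficients, in the basis $\gamma_1,\dots,\gamma_D$, of all the matrices $\gamma_j\gamma_b^J\gamma_i\gamma_a$. By \eqref{eq:poly}, there is $T$ such that $|se|_v\le c_vH_v^T$ for all $e\in\mathcal E$ and all active $v$. Take $h$ from Lemma~\ref{lem:expand}, and represent its values and the $\gamma_j$ by fixed words. Then replace $h$ by $h^{\pm1}$, with an independent fair sign. Define
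\[
\omega=\gamma_a^{-1}h\gamma_b,
\]
where $a,b$ are uniform on $\{1,\dots,30D\}$ and $a,b,h$ are independent. This random word is symmetric.

Let $\mathcal H$ be any set of values of $h$ with probability at least $1/8$, and put
\[
B_{\mathcal H}=\mathcal E\cup\{z_i(h'):h'\in\mathcal H,\ i\le D\}.
\]
For each $e\in\mathcal E$ and each place $v$ we have $|se|_v\le c_v\max_{y\in B_{\mathcal H}}|y|_v$. At inactive places this holds because $e\in B_{\mathcal H}$. At active places it holds because, by Lemma~\ref{lem:expand}, some $h'\in\mathcal H$ has $\norm{h'}_v\ge H_v^T$. Apply Lemma~\ref{lem:cancel} to $se$ and $B_{\mathcal H}$, with $M=2D^2$. Let $L_0$ be the product of the resulting sets over the finitely many pairs $(e,\mathcal H)$, and let $L=\mathcal EL_0$. None of these choices depends on $\alpha$.

Now let $U$ satisfy the two hypotheses. Let $\mathcal H$ be the set of values $h'$ for which
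\[
\PP(\nu(\omega U)\le\epsilon\mid h=h')\ge1/8 .
\]
Then $\PP(h\in\mathcal H)\ge1/8$. For each $h'\in\mathcal H$ there are an index $a$ and a $D$-element set $J$ such that $\nu(\gamma_a^{-1}h'\gamma_bU)\le\epsilon$ for all $b\in J$. By \eqref{eq:casimir},
\[
z_i(h')\,z_j(U)=\sum_{b\in J}\tr\bigl(\gamma_j\gamma_b^J\gamma_i\gamma_a\cdot\gamma_a^{-1}h'\gamma_bU\bigr).
\]
The right-hand side is a sum of $D^2$ terms of the form $e\,z_{i'}(\gamma_a^{-1}h'\gamma_bU)$, with $e\in\mathcal E$. Fix $j$ and write $x=z_j(U)$. Multiplying by elements of $L_0$, and using also $\nu(U)\le\epsilon$, we get
\[
\tnorm{yx}\le D^2\epsilon\qquad\text{for all }y\in B_{\mathcal H}L_0 .
\]
Let $\delta_y$ be the difference between $yx$ and its nearest integer. For $l\in L$, Lemma~\ref{lem:cancel} gives $sl=\sum_yn_yy=\sum_yq_yy$, with $y$ ranging over $B_{\mathcal H}L_0$. If $N$ is a common denominator of the $q_y$, then $\sum_yN(n_y-q_y)y=0$ is a relation with integer coefficients. Hence $\sum_yN(n_y-q_y)\delta_y$ is an integer. Only finitely many such relations occur, so we can choose $\epsilon_0$ small enough to force all these integers to vanish. Then
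\[
slx\equiv\sum_yn_y\delta_y=\sum_yq_y\delta_y\pmod 1,
\]
and therefore $\tnorm{slx}\le D^2\epsilon/(2D^2)=\epsilon/2$.
\end{proof}

The last lemma shows that the quantities measured by $\nu$ can be expressed through products of the updates.

\begin{lemma}\label{lem:conductor}
There is a nonzero $\kappa\in\K$ such that each matrix $\kappa l\gamma_j$, with $l\in L$ and $j\le D$, is an integer combination of elements of $\Lambda_0$.
\end{lemma}

\begin{proof}
Let $\mathcal A$ be the ring of integer combinations of elements of $\Lambda_0$. It spans $\K^{m\times m}$ over $\K$. Hence it is prime and its center $\mathcal Z$ consists of scalars. As a ring of matrices, it satisfies a polynomial identity. Let $\mathbb F\subset\K$ be the fraction field of $\mathcal Z$. By (F3), $\mathbb F\mathcal A$ is central simple over $\mathbb F$, so the surjection $\mathbb F\mathcal A\otimes_{\mathbb F}\K\to\K^{m\times m}$ is an isomorphism. The matrix trace on $\mathbb F\mathcal A$ is thus the reduced trace, which takes values in $\mathbb F$. It follows that $L\subset\mathcal R\subset\mathbb F$. Take a nonzero $\kappa\in\mathcal Z$ with $\kappa L\subset\mathcal Z$.
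\end{proof}

\section{Proof of the uncertainty inequality}\label{app:unc}
We first treat deterministic matrices.

\begin{lemma}\label{lem:det}
Let $V\subset\R^d$ have dimension $m\ge2$, and let $P$ be the orthogonal projection onto $V$. Suppose that $A_1,\dots,A_k$ leave $V$ invariant and that their restrictions generate all linear maps of $V$. Let $\beta\in V\setminus\{0\}$. Then, for all sufficiently large $K$, all $\alpha\in(0,1/K]$ and all real $G\in L^2(\R^d)$,
\begin{equation}\label{eq:det}
\int_{\norm{P\xi}\ge\exp\{K\log^2(1/\alpha)\}}G^2\,d\xi\le K\,\mathcal D(G),
\end{equation}
where
\[
\mathcal D(G)=\sum_{j=1}^k\norm{G\circ(\Id-\alpha A_j^\top)-G}_2^2+\int\sin^2(\sqrt\alpha\,\beta^\top\xi/2)\,G(\xi)^2\,d\xi .
\]
\end{lemma}

\begin{proof}
Identify $V$ with $\R^m$ through an orthonormal basis, and apply Appendix~\ref{app:alg} to $M_j=(A_j|_V)^\top$. Constants may depend on the $A_j$ and on $\beta$. Words act on $\R^d$ through the matrices $\Id-\alpha A_j^\top$. Only finitely many words $\gamma$ appear below. For small $\alpha$, each of them satisfies
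\begin{equation}\label{eq:words}
|\det\gamma|^{-1}\le4/3,\qquad\norm{G\circ\gamma-G}_2^2\le C\mathcal D(G),
\end{equation}
where the second bound follows by telescoping. Define
\[
U(\xi)=\frac{\kappa\sqrt\alpha}{2\pi}(P\xi)\beta^\top,\qquad\tau(\xi)=\inf\bigl\{n\ge0:\nu(s^nU(\xi))>2^{-n}\epsilon_0\bigr\},
\]
with $\inf\emptyset=\infty$. Since $PA_j^\top=M_jP$, we have $U(\gamma\xi)=\gamma U(\xi)$ for every word $\gamma$.

\emph{Step 1: $\tau$ is finite at high frequencies.} As $s$ is a nonzero rational function that vanishes at $t=0$, we have $\alpha^C\le|s|\le1/2$ for small $\alpha$. Since $\kappa\ne0$ and the $z_j$ are coordinates on $\K^{m\times m}$, we also have
\[
x:=\max_j|z_j(U(\xi))|\ge\alpha^C\norm{P\xi}.
\]
Suppose that $\norm{P\xi}\ge\exp\{K\log^2(1/\alpha)\}$, and let $n\ge0$ be the least integer with $|s|^nx\le1/2$. For large $K$,
\[
n\ge\frac{\log(2x)}{\log(1/|s|)}\ge\log_2(1/|s|)\ge1 .
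\]
Since $1\in L$, we get $\nu(s^nU(\xi))\ge|s|^nx>|s|/2\ge2^{-n}\epsilon_0$. Hence $\tau(\xi)<\infty$.

\emph{Step 2: the set $\Omega_0=\{\tau=0\}$.} We have $l\,z_j(U(\xi))=\frac{\sqrt\alpha}{2\pi}\beta^\top(\kappa l\gamma_j)P\xi$. By Lemma~\ref{lem:conductor}, this is a fixed integer combination of the numbers $\frac{\sqrt\alpha}{2\pi}\beta^\top\gamma\xi$, with $\gamma$ in a fixed finite set of words. So $\sum_\gamma\sin^2(\sqrt\alpha\,\beta^\top\gamma\xi/2)\ge c$ on $\Omega_0$. By \eqref{eq:words} and a change of variables,
\begin{equation}\label{eq:omega0}
\int_{\Omega_0}G^2\le C\sum_\gamma\Bigl(\int\sin^2(\sqrt\alpha\,\beta^\top\gamma\xi/2)\,G(\gamma\xi)^2\,d\xi+\norm{G\circ\gamma-G}_2^2\Bigr)\le C\mathcal D(G).
\end{equation}

\emph{Step 3: the set $\Omega=\{1\le\tau<\infty\}$.} Let $\tau(\xi)=n\ge1$, and put $U=s^{n-1}U(\xi)$ and $\epsilon=2^{-(n-1)}\epsilon_0$. Then $\nu(U)\le\epsilon$ and $\nu(sU)>\epsilon/2$. By Lemma~\ref{lem:descent}, $\nu(\omega U)>\epsilon$ with probability at least $3/4$. Hence
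\begin{equation}\label{eq:down}
\PP\bigl(\tau(\omega\xi)<\tau(\xi)\bigr)\ge3/4\qquad\text{for all }\xi\in\Omega .
\end{equation}
Use the bound $G(\xi)^2\le\frac32G(\omega\xi)^2+3(G(\omega\xi)-G(\xi))^2$ and substitute $\zeta=\omega\xi$. With \eqref{eq:words}, this gives
\begin{align*}
\frac34\int_\Omega G^2&\le\E\int\mathbf 1\{\tau(\omega\xi)<\tau(\xi)<\infty\}\,G(\xi)^2\,d\xi\\
&\le2\int\PP\bigl(\tau(\zeta)<\tau(\omega^{-1}\zeta)\bigr)\,G(\zeta)^2\,d\zeta+C\mathcal D(G).
\end{align*}
The last probability vanishes if $\tau(\zeta)=\infty$. For $\zeta\in\Omega$ it is at most $1/4$, by \eqref{eq:down} and the symmetry of $\omega$. Thus
\[
\frac34\int_\Omega G^2\le\frac12\int_\Omega G^2+2\int_{\Omega_0}G^2+C\mathcal D(G).
\]
By \eqref{eq:omega0}, $\int_{\{\tau<\infty\}}G^2\le C\mathcal D(G)$, and Step 1 completes the proof.
\end{proof}

\noindent\textbf{Proof of Proposition~\ref{prop:unc}.}
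Fix one of the subspaces $V$ in A\ref{a:irr}. Finitely many matrices in the support of $\bA$, say $k$ of them, already generate all linear maps of $V$, and this is an open condition on their restrictions. Take $\bA_1,\dots,\bA_k$ and $\beta$ independent. With positive probability they satisfy the hypotheses of Lemma~\ref{lem:det}.

For an integer $K\ge2C_A$, let $\mathcal S_K$ be the set of tuples $(A_1,\dots,A_k,\beta)$, with $\norm{A_j}\le C_A$, for which \eqref{eq:det} holds for all $\alpha\le1/K$ and all $G$. This set is closed, because $\mathcal D(G)$ is continuous in the tuple for fixed $\alpha$ and $G$. By Lemma~\ref{lem:det}, some $\mathcal S_K$ has positive probability. Integrating \eqref{eq:det} over $\mathcal S_K$, we find that its left-hand side is at most $kK/\PP(\mathcal S_K)$ times the expectation in \eqref{eq:unc}.

Finally, the subspaces $V$ span $\R^d$, so their orthogonal projections $P_V$ satisfy $\max_V\norm{P_V\xi}\ge c\norm{\xi}$. Summing over $V$ and taking $C_0$ large gives \eqref{eq:unc}. \qed

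\end{document}
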